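# Providing Secrecy Against a Moving Eavesdropper over Any Number of Untrusted Relays

Claude

*Autonomous unpublished manuscript*

*Abstract*—He and Yener showed that lattice codes can carry a secret through any number of untrusted half-duplex relays, provided each eavesdropper stays at one relay. In this work, we determine how far this guarantee extends when the eavesdropper moves. We consider the Gaussian line network with unit gains, $K\ge2$ relays, power $\bar P$ and a schedule fixed in advance. Relays may erase data. A passive eavesdropper sees the signals and memory of the relay she occupies, and travels adaptively at an average speed of at most $v\le1$ hops per channel use. We prove that no secrecy rate above $\frac{1-v}{4}\log_2(1+2\bar P)$ is achievable. We then achieve this rate, with strong secrecy, to within $4\log^*\bar P+12$ bits regardless of the number of hops, where $\log^*$ is the iterated logarithm. In contrast, the lattice scheme of He and Yener provides no secrecy once its dimension reaches $1/v$. Our construction runs the relays as a fault-tolerant linear cellular automaton in which a relay almost never holds more than one modulation symbol.

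## I. INTRODUCTION

Information theoretic secrecy, as formulated by Shannon [1] and Wyner [2], places no limit on what an eavesdropper can compute. It depends entirely on what she can observe. This dependence is most delicate when she resides in a relay through which all communication must pass.

He and Yener [3] studied a Gaussian line network in which every relay is untrusted. Using nested lattice codes, with each transmission also serving as a jamming signal, they achieved the secrecy rate $0.5(C(2\bar P-0.5)-1)$ for any number of hops. The scheme was developed further in [4]. Reference [5] obtained strong and perfect secrecy with the same relaying protocol, and [6] reduced the one-bit loss to half a bit for a single relay.

It is noted in [3] that the result covers an eavesdropper whose location is unknown. That location must, however, remain fixed. We therefore ask two questions:

1) How much secrecy must be lost if the eavesdropper travels along the line?
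2) Can the remaining rate still be achieved regardless of the number of hops?

Moving adversaries are well established in cryptography, where they are countered by erasing old data [7]. References [8] and [9] study when secrecy can be maintained against eavesdroppers that move among the nodes or edges of a noiseless network. To our knowledge, no positive rate was known for the network of [3] at any positive speed.

The difficulty is a conflict between secrecy and reliability. To keep noise from accumulating, a relay normally collects a long block and decodes it, and short blocks generally lose rate on long lines [10]. But an eavesdropper who steps onto such a relay obtains the whole block in one move.

We resolve this conflict by coding across the relays. Each relay forwards the modulus sum it has just heard and then forgets it. Errors spread under this rule, but over a prime field the rule preserves a hierarchy of spatial block codes, and rare pauses suffice to correct them. For $K\ge2$ relays that can erase, fixed schedules, and a passive eavesdropper of average speed $v\in[0,1]$, we show that the secrecy capacity satisfies

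$$\frac{1-v}{2}C(2\bar P)-4\log^*\bar P-12\;\le\;C_s\;\le\;\frac{1-v}{2}C(2\bar P).\tag{1}$$

Hence, at high power, the rate of [3] can be retained against a moving eavesdropper up to the factor $1-v$, and this factor cannot be improved. The lower bound is positive only at large power, and at $v=0$ it does not improve on [3].

Several ingredients are borrowed. Identity (3) below is standard for additive cellular automata [11]. Hierarchical error correction on a line is used in [12], [13], and we analyze it by adapting the extended rectangles of [14]. The converse uses the conditional mutual information argument of [15], [16]. Secrecy is extracted by universal hashing [17], inverted at the source as in [18].

Throughout, logarithms have base 2 and $C(x)=\frac12\log(1+x)$. We write $\log^*x$ for the number of times $\log$ must be applied to $x$ to reach a value of at most 1. A channel use is also called a slot.

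## II. THE EXCHANGE THEOREM

This section provides the tool behind the lower bound. It concerns reliability and memory only.

Fix a prime $q\ge2^{20}$. The *adder line* has a node for each $i\in\mathbb Z$. In slot $t$, node $i$ transmits a symbol of $\mathbb F_q$ if $i+t$ is even, and listens otherwise. A listener obtains the sum of its two neighbors' symbols, unless a *fault* occurs at that node and slot. Faults occur independently, each with probability at most $q^{-16}$. The value received at a fault may depend on anything.

Nodes $1,\dots,K$ are the relays. The source plays all nodes $i\le0$, and the destination plays all nodes $i\ge K+1$.

*Theorem 1:* For every $K$ and every sufficiently large even $m$, there is a deterministic protocol of $m$ slots with the following properties.

1) The source and the destination each have an input from a set of size at least $2^{\frac m2(\log q-1)}$. Each learns the other's input on an event that depends only on the fault locations and has probability at least $1-m^{-5/4}$.
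2) The relays begin and end with empty memories. There are numbers $\mu_t\ge0$ with $\sum_t\mu_t\le48m/q$ such that, at the start of slot $t$, a transmitting relay stores at most $1+\mu_t$ symbols and a listening relay at most $\mu_t$.

### A. The Codes

A *round* is a pair of slots $2r,2r+1$. *Cell* $a$ consists of nodes $2a$ and $2a+1$. Between operations, node $2a$ stores one symbol $s_a$ and odd nodes store nothing. We call $s=(s_a)$ the state.

In a *work round*, each even node transmits its symbol and erases it. Each odd node then transmits what it heard and erases it. The even nodes store what they hear. Without faults, the new state is $As$, where

$$(As)_a=s_{a-1}+2s_a+s_{a+1}.\tag{2}$$

Shifts commute and the field has characteristic $q$. Hence, whenever $T$ is a power of $q$,

$$(A^Ts)_a=s_{a-T}+2s_a+s_{a+T}.\tag{3}$$

Let $B_0=T_0=1$ and, for $j\ge1$,

$$B_j=q^{6^{j-1}},\qquad T_j=B_j^5.\tag{4}$$

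For $b\in\mathbb Z$, the cells $[bB_j,(b+1)B_j)$ form the *$j$-block* of index $b$, and the cells $[bT_j,(b+1)T_j)$ form the *$j$-tile* of index $b$. These partitions are nested, since $T_{j-1}$ divides $B_j$ and $B_j$ divides $T_j$. For $j\ge1$ we have $T_{j+1}=T_j^6$, and

$$\sum_{j\ge1}\frac1{B_j}\le\frac2q,\qquad\sum_{j\ge1}\frac{T_{j-1}}{B_j}\le\frac3q.\tag{5}$$

For $j\ge1$, let $\mathcal E_j$ be the set of restrictions to $[0,B_j)$ of sums $\sum_{l=1}^{90}A^{r_l}f_l$, where $0\le r_l<T_j$ and each $f_l$ is supported on a single $(j-1)$-tile. Note that $0\in\mathcal E_j$. Let $\mathcal C_0=\mathbb F_q$.

*Lemma 1:* There are linear codes $\mathcal C_j\subseteq\mathcal C_{j-1}^{B_j/B_{j-1}}$, $j\ge1$, of dimension at least $(1-6480/q)B_j$, such that distinct elements of $\mathcal E_j$ lie in distinct cosets of $\mathcal C_j$.

*Proof:* At most $3T_j$ of the $(j-1)$-tiles can influence $[0,B_j)$. So each restricted summand takes at most $3T_j^2q^{T_{j-1}}\le q^{12T_{j-1}}$ values, and $|\mathcal E_j|\le q^{1080T_{j-1}}$.

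By a union bound over pairs, some linear map from $\mathbb F_q^{B_j}$ to $\mathbb F_q^{2160T_{j-1}}$ is injective on $\mathcal E_j$. Let $\mathcal C_j$ be the intersection of its kernel with $\mathcal C_{j-1}^{B_j/B_{j-1}}$. Each level reduces the rate by at most $2160T_{j-1}/B_j$, and (5) completes the proof. ∎

The decoder $D_j$ maps $u\in\mathbb F_q^{B_j}$ to the unique $c\in\mathcal C_j$ with $u-c\in\mathcal E_j$, or to $0$ if there is none. Let $D_0$ be the identity. We apply $D_j$ to a state block by block.

A state is *$j$-coded* if each of its $j$-blocks lies in $\mathcal C_j$. Thus $D_j$ always outputs a $j$-coded state and fixes every $j$-coded state. A $j$-coded state is also $(j-1)$-coded. Most importantly, (3) shows that *$A^{T_j}$ maps $j$-coded states to $j$-coded states*.

### B. The Protocol

A *$j$-check*, for $j\ge1$, is carried out in all $j$-blocks at once. Write $B=B_j$. A vector of length $B$ is passed, node by node, from the first even node of the block to the last. Each even node writes its symbol into its own coordinate. The last one applies $D_j$, and the result is passed back. Each even node replaces its symbol by its coordinate of the result, and everything else is erased.

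On each hop, every coordinate is sent in $B$ successive rounds, and the receiver keeps the most frequent value. All other nodes transmit $0$. Active senders are $2B$ nodes apart, so they do not interfere. A check takes at most $4B^3$ rounds, and no node stores more than $3B$ symbols.

The check *fails* in a block if faults hit at least half the copies of some coordinate on some hop. This has probability at most

$$4B^2\,2^Bq^{-8B}\le2^{-B}.\tag{6}$$

Where it does not fail, the check applies $D_j$.

A *$0$-run* is a work round. A *$j$-run* consists of a $j$-check, then $T_j/T_{j-1}$ consecutive $(j-1)$-runs, called its subruns, and then another $j$-check.

### C. Error Analysis

Cell $a$ is *bad* in a $0$-run if a fault occurs at node $2a-1$, $2a$ or $2a+1$ during that run. For $j\ge1$, the *neighborhood* of a $j$-tile consists of that tile and the two adjacent ones. The tile is *bad* in a $j$-run if either of the following holds:

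1) One of the two $j$-checks fails in a block of the neighborhood.
2) There are more than 90 pairs, each consisting of a subrun and a $(j-1)$-tile of the neighborhood, such that the tile is bad in the subrun.

Otherwise the tile is *good*. These notions depend only on the fault locations.

*Lemma 2:* For any initial state $s$, the state after a $j$-run agrees with $A^{T_j}D_js$ on every good $j$-tile.

*Proof:* The case $j=0$ is (2). Let $j\ge1$ and fix a good tile. Put $c=D_js$ and $M=T_j/T_{j-1}$. Let $u_0$ be the state after the first check, and $u_k$ the state after the $k$th subrun. Define $\bar u_k=D_{j-1}u_k$ for $k<M$, and $\bar u_M=u_M$.

On the neighborhood, $u_0=c$. Since $c$ is $(j-1)$-coded, also $\bar u_0=c$ there.

By induction, $u_k$ agrees with $A^{T_{j-1}}\bar u_{k-1}$ on the tiles that are good in subrun $k$. The latter state is $(j-1)$-coded, so $D_{j-1}$ changes nothing on those tiles. Therefore $f_k=\bar u_k-A^{T_{j-1}}\bar u_{k-1}$ is supported on the tiles that are bad in subrun $k$, and

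$$u_M=A^{T_j}\bar u_0+\sum_{k=1}^{M}A^{T_j-kT_{j-1}}f_k.\tag{7}$$

Each application of $A$ reaches one cell in each direction. So, on our tile, (7) involves only the restrictions of $\bar u_0$ and the $f_k$ to the neighborhood. These restrictions of the $f_k$ occupy at most 90 tiles in total.

Hence, on each $j$-block of our tile, $u_M-A^{T_j}c$ belongs to $\mathcal E_j$. Since $A^{T_j}c$ is $j$-coded, the final check recovers it. ∎

*Lemma 3:* A given $j$-tile is bad in a given $j$-run with probability at most $\frac13T_{j+1}^{-3}$.

*Proof:* For $j=0$, the probability is at most $3q^{-16}\le\frac13T_1^{-3}$.

By induction on the level, whether a tile is bad depends only on faults during the run, in that tile and the two tiles on either side. Consequently, distinct pairs in condition 2) are bad independently if their tile indices are all congruent modulo 5.

There are at most $3T_j^2$ pairs. If more than 90 are bad, then some 19 bad pairs have congruent indices. By (6) and the induction hypothesis, the probability that the tile is bad is at most

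$$6T_j2^{-B_j}+\left(3T_j^2\cdot\tfrac13T_j^{-3}\right)^{19}\le2T_j^{-19}\le\tfrac13T_{j+1}^{-3}.\tag{8}$$

The first inequality uses $B_j\ge2^{20}$. ∎

*Proof of Theorem 1:* Let $J$ be the largest level with $T_J\le m^{3/4}$, and write $B=B_J$, $T=T_J$. For large $m$ we have $K<2B$, so all relays lie in the $J$-block of index 0.

An *exchange* is one $J$-run from the following initial state. The source fills the cells $[-T+B,0)$ with codewords of $\mathcal C_J$ of its choice. The destination does the same with $[B,T)$. All other cells hold $0$.

Suppose the $J$-tiles $[-T,0)$ and $[0,T)$ are good. By Lemma 2 and (3), the final state $s'$ satisfies

$$s'_a-2s_a=\begin{cases}s_{a+T},&-T+B\le a<0,\\ s_{a-T},&B\le a<T.\end{cases}\tag{9}$$

Thus each party learns the other's codewords. The relays then erase their memories.

An exchange contains $T$ work rounds and $2T/T_j$ checks of each level $j\le J$. The checks take at most $8T\sum_jB_j^{-2}\le T/q$ rounds. The exchange carries at least $(T-B)(1-6480/q)$ symbols each way, which is at least $\frac12(1-6482/q)$ symbols per slot.

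Repeat the exchange as often as it fits into $m$ slots, and stay idle in the remaining $O(m^{3/4})$ slots. Since $6482(\log q)/q<1$, the inputs have the required size for large $m$. By Lemma 3, the two tiles are good in every exchange except with probability at most $mT_{J+1}^{-3}\le m^{-5/4}$.

Finally, set $\mu_t=3B_j$ during a $j$-check and $\mu_t=0$ otherwise. In a work round, a transmitter stores one symbol and a listener stores none. Over one exchange, which lasts at least $2T$ slots,

$$\sum_t\mu_t\le\sum_{j=1}^{J}\frac{2T}{T_j}\cdot8B_j^3\cdot3B_j\le\frac{96T}{q}.\tag{10}$$

This proves property 2). ∎

## III. LINE NETWORK WITH A MOVING EAVESDROPPER

### A. System Model

The channel is that of [3]. Node $0$ is the source, node $K+1$ is the destination, and nodes $1,\dots,K$ are relays, with $K\ge2$. A schedule, fixed in advance, tells each node whether to transmit or listen in each of $n$ slots. A listening node has $X_{i,t}=0$ and receives

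$$Y_{i,t}=X_{i-1,t}+X_{i+1,t}+Z_{i,t}.\tag{11}$$

Here $X_{-1,t}=X_{K+2,t}=0$, and the $Z_{i,t}$ are independent standard Gaussians. Every node obeys $\frac1n\sum_tE[X_{i,t}^2]\le\bar P$. Nodes may use private randomness, as well as public randomness known to the eavesdropper.

Each relay has a memory of unrestricted size, initially empty. Its transmitted signal is a function of its memory and fresh randomness. At the end of each slot, it replaces its memory by a function of the old memory, that randomness, and any signal received. Whatever it does not keep is erased.

In slot $t$, the eavesdropper occupies a relay $e_t\in\{1,\dots,K\}$. She sees its memory, its fresh randomness, and the signal it sends or receives. She alters nothing, forgets nothing, and may choose $e_t$ based on her past observations. She has *speed at most $v$* if, always,

$$\sum_{t=1}^{n-1}|e_t-e_{t-1}|\le vn.\tag{12}$$

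Let $V_e$ denote her entire view, including her path, and let $W$ be the uniformly distributed message.

A rate is achievable if some sequence of schemes with $n\to\infty$ has that limiting rate, vanishing error probability, and $\frac1n\sup I(W;V_e)\to0$. The supremum is over all strategies of speed at most $v$. Secrecy is *strong* if $\sup I(W;V_e)\to0$. We write $C_s$ for the supremum of achievable rates. The case $v=0$ is the setting of [3].

### B. An Upper Bound to the Secrecy Rate

Call slot $t$ a *crossing* slot if exactly one of relays 1 and 2 transmits. Let $\xi_t$ be the signal that relay sends, and $P_t=E[\xi_t^2]$. Put $P_t=0$ in other slots, so that $\sum_tP_t\le2n\bar P$.

Consider a fixed path that stays within $\{1,2\}$. A crossing slot is *exposed* if the eavesdropper occupies the transmitter, and *hidden* otherwise.

*Lemma 4:* For every such path, and every estimate $\hat W$ formed by the destination,

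$$H(W)\le\sum_{t\text{ hidden}}C(P_t)+I(W;V_e)+H(W|\hat W).\tag{13}$$

*Proof:* Call nodes $0,1$ the left side and the other nodes the right side. In a hidden slot, let $Z_t$ be the noise at whichever of relays 1 and 2 is listening.

Let $\mathcal L_0$ consist of $W$, all private randomness of the left side, and all its receiver noises other than the $Z_t$. Define $\mathcal R_0$ likewise for the right side, without $W$. Let $\mathcal O_0$ be the public randomness.

After an exposed slot, append $\xi_t$ to $\mathcal O_t$. After a hidden slot, append $\xi_t+Z_t$ to $\mathcal L_t$ or $\mathcal R_t$, according to the receiving side. Make no other changes. By (11), everything the left side knows before slot $t$ is a function of $(\mathcal L_t,\mathcal O_t)$, and similarly for the right side.

Let $\Phi_t=I(\mathcal L_t;\mathcal R_t|\mathcal O_t)$, so that $\Phi_0=0$. By symmetry, consider a crossing slot in which the left side transmits. Then $\xi_t$ is a function of $(\mathcal L_t,\mathcal O_t)$. If the slot is exposed,

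$$\Phi_{t+1}=I(\mathcal L_t;\mathcal R_t|\mathcal O_t,\xi_t)\le I(\mathcal L_t,\xi_t;\mathcal R_t|\mathcal O_t)=\Phi_t.\tag{14}$$

If it is hidden, then $Z_t$ is independent of $(\mathcal L_t,\mathcal R_t,\mathcal O_t)$, so

$$\Phi_{t+1}-\Phi_t=I(\mathcal L_t;\xi_t+Z_t|\mathcal R_t,\mathcal O_t)\le I(\xi_t;\xi_t+Z_t)\le C(P_t).\tag{15}$$

Finally, $H(W)\le I(W;\mathcal O_n)+\Phi_n+H(W|\mathcal R_n,\mathcal O_n)$. Since $\mathcal O_n$ is part of $V_e$, and $\hat W$ is a function of $(\mathcal R_n,\mathcal O_n)$, (13) follows. ∎

*Corollary 1:* Suppose the schedule is constant over phases of $N$ slots, with $Nv\ge1$. Then some eavesdropper of speed at most $v$ attains $I(W;V_e)\ge I(W;\hat W)$, so no positive secrecy rate is achievable.

*Proof:* Moving at most once between consecutive phases, she exposes every crossing slot. Apply (13). ∎

In the multi-hop schemes of [3] and [5], the phase length is the lattice dimension, which tends to infinity. Every positive speed therefore defeats them.

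*Theorem 2:* For $K\ge2$ and $0\le v\le1$, we have $C_s\le\frac{1-v}{2}C(2\bar P)$.

*Proof:* Let $g=\max\{0,\lfloor vn\rfloor-1\}$. Choose uniformly a set of $g$ cyclically consecutive slots and, independently, a home relay in $\{1,2\}$. In the crossing slots of the chosen set, the eavesdropper occupies the transmitter. In all other slots she stays at home. She moves at most $g+1$ times, and never if $g=0$, so (12) holds.

Each crossing slot is hidden with probability $\frac12(1-g/n)$. Hence, for some choice,

$$\sum_{t\text{ hidden}}C(P_t)\le\frac{1-g/n}{2}\sum_tC(P_t)\le\frac{n-g}{2}C(2\bar P),\tag{16}$$

where the last step uses concavity. Lemma 4 and Fano's inequality complete the proof. ∎

*Remark 1:* The factor $1-v$ does not depend on the eavesdropper's freedom to move in bursts. For $0<v<1$, cut time at the slots $t_k=k+2\lfloor k(1/v-1)/2\rfloor$. All complete windows have odd length. In each window, let her occupy whichever of the two relays transmits in more crossing slots, omitting her last move to ensure (12).

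She then moves at most $v\tau+3$ times in any $\tau$ consecutive slots. A complete window of length $h$ has at most $(h-1)/2$ hidden slots, so at most $(1-v)n/2+O(1)$ slots are hidden in total. Lemma 4 bounds the rate by $\frac{1-v}{2}C\big(\frac{4\bar P}{1-v}\big)$, which exceeds the bound of Theorem 2 by less than $0.27$ bit.

## IV. SECRECY REGARDLESS OF THE NUMBER OF HOPS

### A. Signaling Scheme

Node $i$ transmits in slot $t$ exactly when $i+t$ is even. We superimpose several adder lines on the Gaussian channel. Layers with small alphabets use the amplitudes closest to the noise level.

*1) The Layers:* Put $L_1=400$. Given $L_k$, let $\theta_k=\min\{2^{L_k},\sqrt{\bar P}/L_k\}$. If $\theta_k<2^{21}$, stop and set $\kappa=k-1$. Otherwise choose a prime $q_k\in[\theta_k/2,\theta_k]$, which exists by Bertrand's postulate, and put $L_{k+1}=4q_kL_k$.

Assume for now that $\kappa\ge1$, and let $Q=q_1\cdots q_\kappa$. The stopping rule gives $\sqrt{\bar P}<2^{21}L_{\kappa+1}<2^{30}4^\kappa Q$.

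For $k<\kappa$ we have $\theta_k=2^{L_k}$, since otherwise $L_{k+1}\ge2\sqrt{\bar P}$ and the construction would stop. Hence $L_{k+1}\ge2^{L_k}$ for these $k$. Since $\log^*400=4$ and $L_\kappa\le\bar P$, we obtain

$$\log Q\ge C(2\bar P)-2\kappa-31,\qquad\kappa\le\log^*\bar P-3.\tag{17}$$

To send the symbols $x_k\in\{0,\dots,q_k-1\}$, a node transmits $X=\sum_kL_kx_k$. By induction, $\sum_{l\le k}L_l(q_l-1)\le L_kq_k$. Thus $0\le X\le\sqrt{\bar P}$, and the power constraint holds.

A listener reads layer $k$ as $\lfloor Y/L_k+1/4\rfloor\bmod q_k$. The lower layers of its two neighbors contribute an amount in $[0,L_k/2]$ to $Y$. The higher layers contribute a multiple of $q_kL_k$. The reading is therefore the correct modulus sum whenever $|Z|<L_k/4$.

Declare a fault in layer $k$ when $|Z|\ge L_k/4$. Within a layer, faults are independent and have probability at most

$$2e^{-L_k^2/32}\le2^{-16L_k}\le q_k^{-16}.\tag{18}$$

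So each layer is an adder line. The source and the destination simulate the nodes beyond the two ends, without faults. Only finitely many of those nodes ever leave the zero state.

*2) The Relay Nodes:* Time is divided into $F=\lceil\log Q\rceil$ frames of $m$ slots, so that $n=Fm$. In each frame, the relays run the protocol of Theorem 1 in every layer and store nothing else. In frame $f$, the source and the destination thereby exchange strings $U_f,V_f\in\mathbb F_2^\ell$, where

$$\ell=\left\lfloor\tfrac m2(\log Q-\kappa)\right\rfloor.\tag{19}$$

Denote the decoded strings by $\hat U_f$ and $\hat V_f$. All of them are correct on an event $\mathcal G$ that depends only on the noise and has probability at least $1-F\kappa m^{-5/4}$.

*3) The Source Node:* The message is $W\in\mathbb F_2^w$. The code consists of a surjective linear map $G_0:\mathbb F_2^{(F-1)\ell}\to\mathbb F_2^w$ and linear maps $G_f:\mathbb F_2^{2\ell}\to\mathbb F_2^\ell$ for $1\le f<F$. The source draws $S=(S_1,\dots,S_{F-1})$ uniformly from $G_0^{-1}(W)$, draws $U_1$ uniformly, and uses

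$$U_{f+1}=S_f+G_f(U_f,\hat V_f).\tag{20}$$

*4) The Destination:* The destination draws the $V_f$ independently and uniformly. It computes $\hat S_f=\hat U_{f+1}+G_f(\hat U_f,V_f)$ and outputs $G_0\hat S$. This equals $W$ on $\mathcal G$.

### B. A Lower Bound to the Secrecy Rate

We first count what the eavesdropper can see.

*Lemma 5:* Let $m$ be sufficiently large. Fix the noise, and fix a path that covers distance $d_f$ within frame $f$. The eavesdropper's observations in that frame are a function of $(U_f,V_f)$ with at most $2^{\ell+\delta_f}$ values, where

$$\delta_f=\tfrac12d_f\log Q+2\kappa m.\tag{21}$$

*Proof:* The protocol is deterministic and the relays start each frame empty. So the observations are a function of $(U_f,V_f)$.

Call a slot *free* if the eavesdropper occupied the same relay in the previous slot of the frame, and that relay now transmits. Her observation in a free slot is determined by her previous observation.

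Among her $m-1$ steps, let $m_1$ have odd length and $m_2$ have positive even length. Then $m_1+2m_2\le d_f$. A step of odd length preserves the mode, listening or transmitting, of the occupied relay. A step of even length, including length zero, reverses it.

There are thus $m-1-m_1$ reversals. They alternate in direction, so at least $(m-2-m_1)/2$ go from listening to transmitting. All but at most $m_2$ of these lead to free slots. Hence at most $(m+d_f)/2+1$ slots are not free.

Consider a slot $t$ that is not free, and let $\mu_{k,t}$ be the number given by Theorem 1 for layer $k$.

- At a transmitter, the observation is determined by the memory, which has at most $\prod_kq_k^{1+\mu_{k,t}}$ values.
- At a listener, the memory has at most $\prod_kq_k^{\mu_{k,t}}$ values. The received signal is determined by the integer sums of the neighbors' symbols, which have fewer than $2q_k$ values in layer $k$. This factor 2 is the one-dimensional case of the representation theorem of [3].

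The logarithm of the total number of values is therefore at most

$$\left(\frac{m+d_f}{2}+1\right)\log Q+\kappa m+48m\sum_k\frac{\log q_k}{q_k}.\tag{22}$$

The last term is below $0.001\kappa m$. By (19), the total is at most $\ell+\delta_f$ for large $m$. ∎

The eavesdropper may spend her travel budget unevenly, exposing some frames completely. The next lemma shows that only the total matters. For every path satisfying (12),

$$\sum_f\delta_f\le\delta:=n\left(\tfrac v2\log Q+2\kappa\right).\tag{23}$$

Define the *ideal system* by replacing $\hat V_f$ with $V_f$ in (20). It coincides with the real system on $\mathcal G$. In the ideal system, the pairs $\omega_f=(U_f,V_f)$ are independent, uniform, and independent of the noise. Moreover, $W=G_0S$ with $S_f=U_{f+1}+G_f\omega_f$.

For fixed maps $G=(G_0,\dots,G_{F-1})$, a fixed path $e$ and fixed noise $z$, let $\Delta(G,e,z)$ be the $\ell_1$ distance between the joint law of $W$ and the observations and the product of their marginals, in the ideal system.

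*Lemma 6:* Choose the maps independently and uniformly, with $G_0$ restricted to be surjective. For every $z$ and every $e$ satisfying (12),

$$E_G[\Delta(G,e,z)]\le2^{(w+F+\delta-(F-1)\ell)/2}.\tag{24}$$

*Proof:* Let $y_f$ be the observation in frame $f$, and $y=(y_1,\dots,y_F)$. Let $\omega'$ be a conditionally independent copy of $\omega$ given $y$, and let $S',W'$ be computed from $\omega'$.

The pairs $(\omega_f,\omega_f')$ are independent across frames. Each value of $y_f$ contributes exactly $2^{-2\ell}$ to $\Pr(\omega_f=\omega'_f)$. By Lemma 5, this probability is at most $2^{\delta_f-\ell}$.

Given $\omega$ and $\omega'$, the event $S_f=S'_f$ depends only on $G_f$. It has probability $2^{-\ell}$ if $\omega_f\ne\omega'_f$. Therefore

$$\Pr(S=S')\le\prod_{f<F}\left(2^{\delta_f-\ell}+2^{-\ell}\right)\le2^{F+\delta-(F-1)\ell}.\tag{25}$$

A nonzero vector lies in the kernel of $G_0$ with probability at most $2^{-w}$. Hence $\Pr(W=W')\le2^{-w}+\Pr(S=S')$.

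By the Cauchy–Schwarz inequality, the law of $W$ given $(G,y)$ is within $\ell_1$ distance $\sqrt{2^w\Pr(W=W'|G,y)-1}$ of uniform. Averaging and applying Jensen's inequality gives (24). ∎

We can now state the achievable rate.

*Theorem 3:* For every $\bar P>0$, $K\ge2$ and $0\le v\le1$,

$$C_s\ge\frac{1-v}{2}C(2\bar P)-4\log^*\bar P-12.\tag{26}$$

Whenever the right side is positive, it is achievable with strong secrecy.

*Proof:* If $\kappa=0$, then $\bar P<2^{60}$ and the right side of (26) is negative. Assume that it is positive, so that $\kappa\ge1$. Choose

$$w=\lfloor(F-1)\ell-\delta-F-8n\rfloor.\tag{27}$$

Let $m\to\infty$. Using $F\ge\log Q$ and then (17),

$$\lim\frac wn\ge\frac{1-v}{2}\log Q-\frac52\kappa-\frac{17}{2}\ge\frac{1-v}{2}C(2\bar P)-\frac72\kappa-24.\tag{28}$$

By (17) again, this is at least the right side of (26). The error probability is at most $F\kappa m^{-5/4}$, which vanishes.

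It remains to prove secrecy. With (27), the bound (24) is at most $2^{-4n}$. A path is specified by its starting relay and its signed steps, so at most $K2^{n-1}\binom{2n-1}{n}\le K8^n$ paths satisfy (12). We can therefore fix $G$ such that

$$\sum_eE_Z[\Delta(G,e,Z)]\le K2^{-n}.\tag{29}$$

Consider any deterministic adaptive strategy, and condition on the noise. Since the eavesdropper is passive, her view equals $(e,y)$ exactly when two conditions hold: the observations along the fixed path $e$ equal $y$, and her strategy produces $e$ when fed $y$.

The second condition involves $(e,y)$ alone. So the $\ell_1$ distance for her view is a sum of some of the terms that make up $\sum_e\Delta(G,e,z)$. Since $W$ is independent of the noise, (29) gives

$$\|P_{WV_e}-P_W\times P_{V_e}\|_1\le K2^{-n}\tag{30}$$

in the ideal system. Randomized strategies satisfy the same bound, by conditioning on their randomness. Passing to the real system adds at most $4\Pr(\mathcal G^c)$. The distance is thus $O(n^{-5/4})$, uniformly over strategies.

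Finally, we use [19, Lemma 1]: if $W$ is uniform on $2^w\ge4$ values and the distance in (30) equals $\Delta$, then $I(W;V_e)\le\Delta\log(2^w/\Delta)$. Since $w=O(n)$, it follows that $\sup I(W;V_e)\to0$. ∎

*Remark 2:* Theorems 2 and 3 together give (1). In particular, $C_s/C(\bar P)\to(1-v)/2$ as $\bar P\to\infty$, uniformly in $K\ge2$ and $v\in[0,1]$. As in [3], the required block length grows with $K$, while the rate does not depend on it.

## V. CONCLUSION

We determined, to within $4\log^*\bar P+12$ bits, the secrecy capacity of the Gaussian line of two or more untrusted relays against a passive eavesdropper of average speed $v\le1$, for fixed schedules and relays that can erase. Motion costs a factor $1-v$ at high power, and secrecy is impossible at one hop per channel use. Schemes built on long phases fail at every positive speed, while coding across the relays attains the optimal factor for any number of hops. We have not determined whether the $\log^*\bar P$ term can be replaced by a constant, or whether data-dependent schedules can do better.
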